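\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\X}{{\cal X}}
\newcommand{\Pb}{\mathrm{P}}

\begin{document}
\title{The exact worst-case cost of linear recursion for confidence intervals in nonparametric regression with functional covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how much longer a confidence interval for a regression operator at a fixed curve must be when it is built on a recursive estimator. The Lipschitz constant at that curve and the noise variance are known. The recursions considered update one running average, with step sizes that may depend in any way on the covariates. When the half-length is the maximal bias plus a multiple of the standard deviation, the worst-case factor over designs and sample sizes is $c_*=1.29077\ldots$, the root larger than one of $4c(c+1)(c-1)^2=1$. An explicit recursion never exceeds this factor, and no recursion does better along some stationary, geometrically mixing sequence of curves. This is a case of a min--max formula, valid for every convex homogeneous criterion of bias and standard deviation whose square is concave in the variance. The formula covers the exact Gaussian intervals of level at least $95\%$.
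\end{abstract}

\noindent{\it Keywords~:} Functional data, recursive kernel estimators, confidence intervals, lower bound, competitive ratio.\\
\noindent{\it MSC~:} 62G08,~~62G15,~~62L12.

\section{Introduction}
Curves such as daily pollution records or yearly temperature profiles are collected one after the other, and it is natural to process them as they arrive. Consider the model
$$Y_i=r(\X_i)+\varepsilon_i,\qquad i=1,2,\ldots,$$
where $Y_i$ is real and $\X_i$ lies in a space $\cal E$ with a semi-norm $\|\cdot\|$. The usual kernel estimator of $r(\chi)$ \citep{FV06} reweights the whole sample whenever its bandwidth changes. To avoid this, \citet{ACT12} proposed the family
\begin{equation}\label{ACT}
r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nY_iF(h_i)^{-\ell}K(\|\chi-\X_i\|/h_i)}{\sum_{i=1}^nF(h_i)^{-\ell}K(\|\chi-\X_i\|/h_i)},\qquad \ell\in[0,1],
\end{equation}
where $F$ is the distribution function of $\|\chi-\X_1\|$. For independent data they obtained its bias, its variance, its almost sure rate and a confidence interval. Dependent curves were treated by \citet{AT13}. At a given bandwidth, the asymptotic variance of \eqref{ACT} can be smaller than that of the non-recursive estimator. For the same reason, \citet{MPS09} recommend recursive density estimators for interval estimation. These comparisons leave the bias aside, since the intervals rely on undersmoothing.

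An interval that is valid uniformly over a smoothness class has to allow for the bias. Without the constraint of recursion, the best linear estimators are then well understood; see \citet{SY78}, \citet{D94} and \citet{AK18,AK20}. They can be computed for any design \citep{RNL05,AL16}, but the relative weights of the old observations change with $n$. A recursive weight optimization, for a different criterion, is given by \citet{BL07}.

The closest results on the cost of recursion are those of \citet{HP94} and \citet{MPS09}. They compute asymptotic mean square efficiencies within given families of recursive kernel estimators, for independent data. \citet{YY21} reduce the loss by storing several statistics, and \citet{QL22} give lower bounds on the memory needed to reach a given rate. We know of no published result that gives the best constant over all step size rules and all designs. Such a result is of particular interest for functional data, where $F$ is unknown and the curves often form a time series.

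Our purpose is to find this constant for confidence intervals, when the Lipschitz constant at $\chi$ and the noise variance are known. We consider all linear recursions on one running average whose steps depend on the covariates only. They include \eqref{ACT} for every $\ell$, every nonnegative kernel and every sequence of bandwidths. As in the competitive analysis of algorithms \citep{ST85}, a recursion is compared at each $n$ with the best non-recursive linear estimator on the same design. For intervals of half-length ``maximal bias plus $z$ standard deviations'', the best worst-case ratio is $c_*=1.29077\ldots$, whatever $z>0$. We derive this from an exact formula for all criteria satisfying a convexity and a concavity condition, and we show that $c_*$ is the largest value of that formula. For one-sided bounds under Gaussian noise, $c_*$ is also the exact cost relative to all procedures, linear or not. The unfavourable designs have several phases, and the loss comes from the passage from one phase to the next.

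Section 2 introduces the estimator and states the results. Section 3 describes the unfavourable designs and compares them with the independent case. Section 4 contains the proofs.

\section{Recursive interval estimation}
\subsection{Notations and assumptions}
Fix $\chi\in\cal E$. The sequence $(\X_i)_{i\ge1}$ is called the design. It is arbitrary, and biases, variances and coverage probabilities are conditional on it. The following assumptions are in force throughout.
\begin{description}
\item[H1] For a known $L>0$, $|r(x)-r(\chi)|\le L\|x-\chi\|$ for all $x\in\cal E$.
\item[H2] The errors are centred and uncorrelated, with a known common variance, taken equal to $1$.
\end{description}
Put $d_i=L\|\X_i-\chi\|$. A linear estimator $\sum_{i\le n}w_iY_i$ has bounded bias under {\bf H1} only if $\sum_iw_i=1$, which we always assume. Let
$$B(w)=\sum_{i\le n}|w_i|d_i,\qquad S(w)=\Big(\sum_{i\le n}w_i^2\Big)^{1/2}.$$
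Then $S$ is the standard deviation and $B$ bounds the absolute bias. If the curves are distinct, the biases $\pm B$ are attained: take $r(\X_i)=r(\chi)\pm\mathrm{sign}(w_i)d_i$.

By a \emph{recursion} we mean a sequence
\begin{equation}\label{rec}
\hat r_1=Y_1,\qquad \hat r_n=(1-\gamma_n)\hat r_{n-1}+\gamma_nY_n ,
\end{equation}
where the real numbers $\gamma_n$ may depend on the whole design, future curves included, but not on the responses. In \eqref{ACT}, $\gamma_n$ is the last term of the denominator divided by the denominator, with $0/0=0$. The quantities $B$ and $S$ attached to $\hat r_n$ satisfy $B_1=d_1$, $S_1=1$ and
\begin{equation}\label{BS}
B_n=|1-\gamma_n|B_{n-1}+|\gamma_n|d_n,\qquad S_n^2=(1-\gamma_n)^2S_{n-1}^2+\gamma_n^2 .
\end{equation}

Performance is measured by a criterion $N(B,S)$, on which we use two assumptions.
\begin{description}
\item[H3] $N$ is convex and positively homogeneous of degree one on $[0,\infty)^2$, nondecreasing in each variable, and positive except at the origin.
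\item[H4] The function $(a,v)\mapsto N(\sqrt a,\sqrt v)^2$ is concave on $[0,\infty)^2$.
\end{description}
By homogeneity, it is enough to check {\bf H4} in one variable, the other being fixed at $1$. Write $z_u$ for the standard normal quantile of order $u$. The main examples are the following.

$\bullet$ $N=B+zS$ with $z>0$ satisfies {\bf H3}--{\bf H4}. The interval $\hat r_n\pm N(B_n,S_n)$ has level at least $1-\alpha$ if $z=\alpha^{-1/2}$. For independent Gaussian errors, $z=z_{1-\alpha/2}$ is enough.

$\bullet$ Let $N_\alpha(B,S)$ be the quantile of order $1-\alpha$ of $|B+S\xi|$, with $\xi$ standard normal. For independent Gaussian errors, it is the smallest fixed half-length that gives level $1-\alpha$ for all biases in $[-B,B]$ \citep{D94,AK20}. This criterion is treated in Corollary \ref{twosided}.

The benchmark is the best value reached by a linear estimator that uses the whole sample,
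$$\Lambda_n=\min\Big\{N(B(w),S(w)):\ w\in\mathbb R^n,\ \textstyle\sum_iw_i=1\Big\}.$$

We now define our estimator. For $k>0$, let $\hat r_n^{(k)}$ be the recursion whose step $\gamma_n$ minimizes $B_n^2+kS_n^2$ over $[0,1]$. Thus $\gamma_n$ is the projection on $[0,1]$ of
$$\frac{kS_{n-1}^2+B_{n-1}(B_{n-1}-d_n)}{k(1+S_{n-1}^2)+(B_{n-1}-d_n)^2}.$$
This estimator stores the three numbers $\hat r_n,B_n,S_n$. It needs neither bandwidths, nor $F$, nor future curves.

\subsection{Main results}
For $s,y\ge0$, let $N^*(s,y)=\max\{sB+yS:N(B,S)\le1\}$. Define
$$\Gamma_k(N)=\max_{0\le p\le1}N\big(\sqrt{kp},\sqrt{1-p}\big)\,N^*\big(\sqrt{p/k},1\big),\qquad \Gamma(N)=\min_{k>0}\Gamma_k(N).$$
The minimum exists, because $\Gamma_k(N)$ is continuous in $k$ and tends to infinity as $k\to0$ or $k\to\infty$.

\begin{thm}\label{upper}
Under {\bf H3}, for every $k>0$, every design and every $n\ge1$, the estimator $\hat r_n^{(k)}$ satisfies
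$$N(B_n,S_n)\le\Gamma_k(N)\,\Lambda_n .$$
\end{thm}

The next theorem is the main result. We suppose that the unit sphere of $\cal E$ carries a probability law without atoms, as it does in any normed space of dimension at least two.

\begin{thm}\label{lower}
Under {\bf H3}--{\bf H4}, there is a design of distinct curves on which every recursion \eqref{rec} satisfies
$$\limsup_{n\to\infty}\frac{N(B_n,S_n)}{\Lambda_n}\ge\Gamma(N).$$
There is also a strictly stationary sequence of curves, $\beta$-mixing at a geometric rate, almost every realization of which is such a design. Under {\bf H3} alone, both statements hold with $5/4$ in place of $\Gamma(N)$.
\end{thm}

Under {\bf H3}--{\bf H4}, the worst-case cost of recursion is therefore exactly $\Gamma(N)$. Knowing the design in advance does not reduce it. Moreover, one family of rules, which minimize a quadratic function at each step, contains an optimal recursion for every such criterion. When {\bf H4} fails, we only prove that the cost lies between $5/4$ and $\Gamma(N)$.

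Let $c_*=1.29077\ldots$ be the root larger than one of $4c(c+1)(c-1)^2=1$.

\begin{thm}\label{value}
(i) If $N=aB+bS$ with $a,b>0$, then $\Gamma(N)=c_*$, and the minimum is reached at $k=(c_*^2-1)b^2/a^2$.\\
(ii) Under {\bf H3}--{\bf H4}, we have $5/4\le\Gamma(N)\le c_*$.
\end{thm}

Hence the interval $\hat r_n^{(k)}\pm(B_n+zS_n)$ with $k=(c_*^2-1)z^2$ is never more than $29.1\%$ longer than the best interval of the same form. No choice of kernel, bandwidths or $\ell$ in \eqref{ACT}, even if fitted to the design, can guarantee $29\%$.

\begin{coro}\label{twosided}
If $0<\alpha\le0.05$, then $N_\alpha$ satisfies {\bf H3}--{\bf H4}. The worst-case cost of recursion for exact Gaussian intervals is thus $\Gamma(N_\alpha)\in[5/4,c_*]$. Moreover $\Gamma(N_\alpha)\ge c_*z_{1-\alpha}/z_{1-\alpha/2}$, so that $\Gamma(N_\alpha)\to c_*$ as $\alpha\to0$.
\end{coro}

For one-sided bounds, we need to restrict neither the form of the bound nor the benchmark. Call a statistic $\hat c$ \emph{valid} if $\Pb_r(\hat c\le r(\chi))\ge1-\alpha$ for all $r$ satisfying {\bf H1}. Following \citet{AK18}, we measure it by its worst median excess
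$$e(\hat c)=\inf\{e:\ \Pb_r(r(\chi)-\hat c\le e)\ge1/2\text{ for all $r$ satisfying {\bf H1}}\}.$$
Let $e_n$ be the infimum of $e(\hat c)$ over all valid functions of $Y_1,\ldots,Y_n$ and the design.

\begin{coro}\label{onesided}
Assume that the errors are independent standard normal. Let $0<\alpha<1/2$ and $z=z_{1-\alpha}$.\\
(i) With $k=(c_*^2-1)z^2/4$, the bound $\hat c_n=\hat r_n^{(k)}-B_n-zS_n$ is valid, and $e(\hat c_n)\le c_*e_n$ for every design and every $n$.\\
(ii) Consider the designs of Theorem \ref{lower} for $N=2B+zS$ and any recursion \eqref{rec}. If each $\hat c_n$ is a valid function of $\hat r_n$ and the design, then $\limsup_n e(\hat c_n)/e_n\ge c_*$.
\end{coro}

The lower bounds concern one running average. They do not apply to methods that store several weighted sums of the responses, or that choose their steps from the responses.

\section{Examples of designs}
\subsection{Unfavourable blocks}\label{blocks}
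The designs of Theorem \ref{lower} are concatenations of finite blocks. A block is specified by numbers $0<\rho_1\le\cdots\le\rho_{q+1}$ and integers $M,T\ge2$. It consists of the \emph{stages} $t=T,\ldots,M^qT$. For $j\le q$, \emph{phase} $j$ is formed by the stages $M^{j-1}T\le t<M^jT$. The last stage forms phase $q+1$. Put $m_{T-1}=0$, and $m_t=\lceil\rho_jt\rceil$ in phase $j$. Stage $t$ brings

$\bullet$ $m_t-m_{t-1}$ \emph{near} curves, with $d_i=1/T$, and then

$\bullet$ $t^2$ \emph{far} curves, with $d_i=t^{-1/2}$.

\noindent For large $T$, the mean response of the near curves has negligible bias. That of the far curves of one stage has negligible variance.

\subsection{A block with three phases}
Take $N=B+S$. As long as $\rho_j<1$, it is asymptotically best to use only the latest far curves. When $\rho_j>1$, it is best to use only the near curves. A recursion can follow either of these policies. However, in order to keep up with the far curves, it must keep reducing the weight of its past, and this discards near curves that it will need later. The choice
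\begin{equation}\label{explicit}
(\rho_1,\rho_2,\rho_3)=(0.5,\ 0.815,\ 1.665),
\end{equation}
with $M$ and then $T$ large, forces every recursion to have $B_n+S_n\ge1.29\,\Lambda_n$ at some $n$. This is checked in Section \ref{check}.

\subsection{Comparison with independent fractal covariates}
Suppose that $F(t)\sim ct^\kappa$ and $h_n=An^{-\delta}$, with $\delta=1/(\kappa+2)$. For $\ell=1$, the constants in Theorem 1 of \citet{ACT12} multiply the non-recursive bias by $1/(1-\delta)$ and the variance by $1/(2-2\delta)$. The bias is proportional to $A$ and the standard deviation to $A^{-\kappa/2}$. After a change of $A$, both are therefore multiplied by
$$2^{-\delta}(1-\delta)^{-(1-\delta)}<1.044 .$$
This is the analogue of the efficiency computed by \citet{MPS09}. The classical calculation thus suggests a cost below $4.4\%$. Theorem \ref{lower} shows that stationarity and geometric mixing are not enough to keep the cost at that level.

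\section{Proofs}
We write $x_+=\max(x,0)$. Under {\bf H3}, the functions $N$ and $N^*$ are Lipschitz and nondecreasing, $N(0,1)N^*(0,1)=1$, and
\begin{equation}\label{holder}
sB+yS\le N(B,S)N^*(s,y).
\end{equation}
For each $(s,y)$, equality holds at some $(B,S)\ne0$. For $s\ge0$ and a given recursion, set
$$G_n(s)=\sum_{i\le n}(1-sd_i)_+^2,\qquad Z_n(s)=\frac{(1-sB_n)_+^2}{S_n^2}.$$

\subsection{Proof of Theorem \ref{upper}}
The theorem follows from two lemmas. The first part of Lemma \ref{dual} is a form of the classical trade-off between bias and variance \citep{D94,L95}.

\begin{lem}\label{dual}
Let $s\ge0$. If $\sum_{i\le n}w_i=1$, then $1\le sB(w)+\sqrt{G_n(s)}\,S(w)$. Moreover, every recursion satisfies $Z_n(s)\le G_n(s)$ and
\begin{equation}\label{merge}
Z_n(s)\le Z_{n-1}(s)+(1-sd_n)_+^2,\qquad n\ge2 .
\end{equation}
\end{lem}

\begin{lem}\label{greedy}
For the estimator $\hat r_n^{(k)}$, put
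$$s_n=\frac{B_n}{B_n^2+kS_n^2},\qquad J_n=\frac{k}{B_n^2+kS_n^2}.$$
Then $G_n(s_n)\le J_n$.
\end{lem}

These lemmas and \eqref{holder} give $\Lambda_n\ge1/N^*(s_n,\sqrt{J_n})$. With $p=s_nB_n\in[0,1]$, we have
$$(B_n,S_n)=J_n^{-1/2}\big(\sqrt{kp},\sqrt{1-p}\big),\qquad (s_n,\sqrt{J_n})=J_n^{1/2}\big(\sqrt{p/k},1\big).$$
Hence
\begin{equation}\label{cert}
N(B_n,S_n)\,N^*(s_n,\sqrt{J_n})\le\Gamma_k(N),
\end{equation}
which proves the theorem. \hfill$\square$

\subsubsection{Proof of Lemma \ref{dual}}
We have $1\le\sum_i|w_i|\le\sum_i|w_i|\{sd_i+(1-sd_i)_+\}$. The Cauchy--Schwarz inequality gives the first assertion, and hence $Z_n\le G_n$. Since $|1-\gamma_n|+|\gamma_n|\ge1$, relation \eqref{BS} yields
$$1-sB_n\le|1-\gamma_n|S_{n-1}\sqrt{Z_{n-1}(s)}+|\gamma_n|(1-sd_n)_+ .$$
A second use of the Cauchy--Schwarz inequality gives \eqref{merge}. \hfill$\square$

\subsubsection{Proof of Lemma \ref{greedy}}
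For any $B\ge0$ and $S>0$, the strictly convex function $ks^2+(1-sB)_+^2/S^2$ has minimum $k/(B^2+kS^2)$, reached at $s=B/(B^2+kS^2)$. In particular, $ks^2+Z_n(s)$ has minimum $J_n$, reached at $s_n$. Since $Z_1(s)=(1-sd_1)_+^2$, we get $J_1\ge(1-s_1d_1)_+^2$.

For $n\ge2$, let $s$ be the minimizer of
$$\Phi(s)=ks^2+Z_{n-1}(s)+(1-sd_n)_+^2 .$$
The last term is nonincreasing, so $s\ge s_{n-1}$. Put $a=(1-sB_{n-1})_+/S_{n-1}^2$ and $a'=(1-sd_n)_+$. The equation $\Phi'(s)=0$ reads $ks=aB_{n-1}+a'd_n$. Therefore
$$a+a'=a^2S_{n-1}^2+a'^2+s(aB_{n-1}+a'd_n)=\Phi(s)>0 .$$
The step $\gamma=a'/(a+a')$ gives $B_n=ks/\Phi(s)$ and $B_n^2+kS_n^2=k/\Phi(s)$. By \eqref{merge}, every step gives $k/(B_n^2+kS_n^2)\le\Phi(s)$. So $\gamma$ minimizes $B_n^2+kS_n^2$ on $[0,1]$, and the minimizer is unique by strict convexity. It follows that
$$s_n=s\ge s_{n-1},\qquad J_n=\Phi(s_n)\ge J_{n-1}+(1-s_nd_n)_+^2 .$$
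Summing these inequalities, $J_n\ge\sum_{i\le n}(1-s_id_i)_+^2\ge G_n(s_n)$. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}
For $0\le k<\rho$, consider the convex function
$$g_{k,\rho}(b)=N\Big(b,\frac{1-b}{\sqrt{\rho-k}}\Big)N^*(1,\sqrt\rho),\qquad 0\le b\le1,$$
and its value at $b=k/\rho$,
$$f(k,\rho)=\rho^{-1}N\big(k,\sqrt{\rho-k}\big)N^*(1,\sqrt\rho).$$
In the proof of Lemma \ref{block}, $g_{k,\rho}(b)$ appears as the ratio incurred at stage $t$ by a recursion that has bias bound $b/\sqrt t$ and has lost the information of $kt$ of the $\rho t$ near curves. By \eqref{holder} and the substitution $p=k/\rho$,
\begin{equation}\label{ming}
\min g_{k,\rho}=\frac{N^*(1,\sqrt\rho)}{N^*(1,\sqrt{\rho-k})},\qquad \sup_{\rho>k}f(k,\rho)=\Gamma_k(N)\quad(k>0).
\end{equation}

A \emph{staircase} is a finite family of \emph{segments} $[k_{j-1},k_j]\times\{\rho_j\}$, $1\le j\le q$, where
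$$0=k_0<k_1<\cdots<k_q,\qquad \rho_1\le\cdots\le\rho_q,\qquad \rho_j>k_j .$$
For $C>1$, a \emph{$C$-chain} is a staircase, together with a number $\rho_{q+1}\ge\rho_q$, such that
\begin{description}
\item[(a)] $g_{k,\rho}>C$ on $[0,k/\rho]$, for every point $(k,\rho)$ of every segment;
\item[(b)] $\min g_{k_q,\rho_{q+1}}>C$.
\end{description}
Let $C_N=\Gamma(N)$ if {\bf H4} holds, and $C_N=5/4$ otherwise. The proof rests on Lemmas \ref{stair}--\ref{block}.

\begin{lem}\label{stair}
If $1<C'<C_N$ and $K>0$, there is a staircase with $k_q\ge K$ on which $f>C'$.
\end{lem}

\begin{lem}\label{chain}
If $1<C<C_N$, there is a $C$-chain.
\end{lem}

\begin{lem}\label{block}
Take a $C$-chain and $C_0<C$. There are $M$ and $T_0$ with the following property. Suppose that $T\ge T_0$ and that a design contains the block with parameters $(\rho_j)$, $M$, $T$, preceded only by curves with $d_i\ge T^{-1/2}$. Then every recursion has $N(B_n,S_n)>C_0\Lambda_n$ at the end of some stage of the block.
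\end{lem}

Take a sequence $C_i$ increasing strictly to $C_N$, and for each $i\ge1$ a block ${\cal B}_i$ given by Lemmas \ref{chain} and \ref{block} with $C_0=C_i$. Choose its parameter $T_i$ so large that all its values of $d$ are at least $1/T_i$, and that $T_i\ge T_{i-1}^2$ for $i\ge2$. Let ${\cal B}_0$ consist of one curve with $d=1$. Lemma \ref{block} then applies to any occurrence of ${\cal B}_i$, $i\ge1$, that is preceded only by curves from blocks of smaller index. Any positive sequence $(d_n)$ is realized by the distinct curves $\X_n=\chi+d_nU_n/L$, where the $U_n$ are distinct unit vectors. The concatenation ${\cal B}_1,{\cal B}_2,\ldots$ proves the first statement.

For the second statement, let the $U_n$ be independent with a common law without atoms. Independently, concatenate blocks whose indices are independent, the index $i$ having probability proportional to $2^{-i}e^{-|{\cal B}_i|}$. The pair formed by the current block index and the position in that block is an irreducible Markov chain. It is aperiodic because $|{\cal B}_0|=1$, and its return time to ${\cal B}_0$ has an exponential moment. The stationary version of a countable chain with these properties is $\beta$-mixing at a geometric rate \citep{NT82}. Hence so is $(\X_n)$. The law of the index has unbounded support. Almost surely, therefore, infinitely many blocks have an index larger than all earlier ones, and Lemma \ref{block} applies to each of them. \hfill$\square$

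\subsubsection{Proof of Lemma \ref{stair}}
Assume first that {\bf H4} holds. For $0\le k\le\rho$, put
$$D(k,\rho)=N\big(k,\sqrt{\rho-k}\big)^2-\frac{C'^2\rho^2}{N^*(1,\sqrt\rho)^2}.$$
For $k<\rho$, $D(k,\rho)>0$ is equivalent to $f(k,\rho)>C'$. As $\rho\to\infty$, $D(k,\rho)/\rho\to(1-C'^2)N(0,1)^2<0$, uniformly in $k\le K$. Hence $\max_{\rho\ge k}D(k,\rho)$ is reached in a fixed compact set and is continuous in $k\in[0,K]$. This maximum is positive for $k>0$, by \eqref{ming}. It is positive for $k=0$, because $D(0,\rho)\sim\rho N(0,1)^2$ as $\rho\to0$. So it is bounded below on $[0,K]$ by a positive constant.

Let $\rho(k)$ be the largest maximizer. We show that it is nondecreasing, by the argument of \citet{T78}. The function $h(v)=N(1,\sqrt v)^2$ is concave, and for $k>0$ the first term of $D$ is $k^2h((\rho-k)/k^2)$. Its right derivative in $\rho$ is $h'((\rho-k)/k^2)$, which is nondecreasing in $k$. Thus, for $k<k'\le\rho'<\rho$,
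$$D(k',\rho)-D(k',\rho')\ge D(k,\rho)-D(k,\rho').$$
The case $k=0$ follows by continuity. If $\rho=\rho(k)$ exceeded $\rho'=\rho(k')$, the right-hand side would be nonnegative. Then $\rho$ would be a maximizer for $k'$ larger than $\rho(k')$, which is impossible.

Now take $k_j=jK/q$ and $\rho_j=\rho(k_j)+1/q$. For large $q$, uniform continuity gives $D>0$ on all segments.

Assume next only {\bf H3}, and $C'<5/4$. For $k\le3\rho/4$ we have $f(k,\rho)\ge N(0,1)N^*(1,0)/(2\sqrt\rho)$. Choose $\rho_1$ so small that this bound exceeds $C'$, and put $k_1=3\rho_1/4$. By \eqref{holder}, $f(k,\rho)\ge p+\sqrt{1-p}$ with $p=k/\rho$, and this bound equals $5/4$ at $p=3/4$. It is then enough to take $k_j=(1+\eta)^{j-1}k_1$ and $\rho_j=4k_j/3$, with $\eta>0$ small and $q$ large. \hfill$\square$

\subsubsection{Proof of Lemma \ref{chain}}
Write $\zeta=\sqrt{\rho-k}$. Let $\cal P$ be the set of points $(k,\rho)$ at which $g_{k,\rho}$ has a minimizer in $[k/\rho,1]$. Let $\cal Q$ be the set of those at which it has a minimizer in $[0,k/\rho]$. These sets are closed in $\{0\le k<\rho\}$ and cover it. We use three facts.
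\begin{description}
\item[(F1)] On $\cal P$, the function $g_{k,\rho}$ is nonincreasing on $[0,k/\rho]$. It is therefore at least $f(k,\rho)$ on that interval.
\item[(F2)] On ${\cal P}\cap{\cal Q}$, we have $\min g_{k,\rho}=f(k,\rho)$.
\item[(F3)] If $k>0$ and $\{k\}\times[\rho',\rho'']\subset\cal Q$, then $f(k,\rho')\ge f(k,\rho'')$.
\end{description}
The first two follow from convexity. For (F3), write
$$f(k,\rho)=N(u(\rho))\,N^*(\rho^{-1/2},1),\qquad u(\rho)=\frac{(k,\zeta)}{\sqrt\rho},\qquad u'(\rho)=-\frac{k}{2\rho^{3/2}}\Big(1,-\frac1\zeta\Big).$$
The second factor of $f$ is nonincreasing in $\rho$. On $\cal Q$, the right derivative of $g_{k,\rho}$ at $k/\rho$ is nonnegative. By homogeneity, so is the derivative of $N$ at $u(\rho)$ in the direction $(1,-1/\zeta)$. The Lipschitz function $N(u(\rho))$ therefore has a nonpositive left derivative on $(\rho',\rho'']$, which proves (F3).

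Fix $C'\in(C,C_N)$. Since $N^*(1,\zeta)/\zeta\to1/N(0,1)$ as $\zeta\to\infty$, we can choose $\zeta_0$ and then $K$ such that
\begin{equation}\label{K}
\frac{C'\zeta}{N(0,1)N^*(1,\zeta)}>C\quad\text{for }\zeta\ge\zeta_0,\qquad \frac{N^*(1,\sqrt K)}{N^*(1,\zeta_0)}>C .
\end{equation}
Take the staircase of Lemma \ref{stair}. By (F1), its points that lie in $\cal P$ satisfy (a). There are three cases.

\emph{Case 1: all segments lie in $\cal P$.} At the point $(k,\rho)=(k_q,\rho_q)$, (F1) gives
$$C'<g_{k,\rho}(0)=N(0,1)N^*(1,\sqrt\rho)/\zeta .$$
If $\zeta\ge\zeta_0$, then \eqref{ming} and the first part of \eqref{K} give $\min g_{k,\rho}>C$. If $\zeta<\zeta_0$, the second part gives the same conclusion, since $\rho>K$. So (b) holds with $\rho_{q+1}=\rho_q$.

In the other cases, let $j$ be the index of the first segment that is not contained in $\cal P$.

\emph{Case 2: $(k_{j-1},\rho_j)\in\cal P$.} Let $k'<k_j$ be the largest number such that $[k_{j-1},k']\times\{\rho_j\}\subset\cal P$. Then $(k',\rho_j)\in{\cal P}\cap{\cal Q}$, and (F2) gives $\min g_{k',\rho_j}>C$. Cut the staircase at $k'$, dropping segment $j$ if $k'=k_{j-1}$. With $\rho_j$ as the final value, this is a $C$-chain.

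\emph{Case 3: $(k_{j-1},\rho_j)\notin\cal P$.} Then $j\ge2$, because the points with $k=0$ lie in $\cal P$. Let $\rho'$ be the largest number in $[\rho_{j-1},\rho_j]$ such that $(k_{j-1},\rho')\in\cal P$. Then $\{k_{j-1}\}\times[\rho',\rho_j]\subset\cal Q$. By (F2) and (F3),
$$\min g_{k_{j-1},\rho'}=f(k_{j-1},\rho')\ge f(k_{j-1},\rho_j)>C .$$
The first $j-1$ segments, with $\rho'$ as the final value, form a $C$-chain. \hfill$\square$

\subsubsection{Proof of Lemma \ref{block}}
\emph{Choice of $M$.} There is $\epsilon>0$, with $2\epsilon<\min_{j\le q}(\rho_j-k_j)$, such that the following holds for all $j\le q$. If $x\in[k_{j-1},k_j+\epsilon]$ and $b,\sigma,\zeta\ge0$ satisfy
$$0\le\zeta^2-(\rho_j-x)\le\epsilon,\qquad b+\zeta\sigma=1,\qquad N(b,\sigma)N^*(1,\sqrt{\rho_j})\le C,$$
then
\begin{equation}\label{margin}
\zeta^2b\ge(x+\epsilon)(1-b).
\end{equation}
Otherwise, let $\epsilon\to0$ along a convergent subsequence of counterexamples. We obtain $x\in[k_{j-1},k_j]$ and $b$ such that $g_{x,\rho_j}(b)\le C$ and $(\rho_j-x)b\le x(1-b)$. The last inequality means $b\le x/\rho_j$, which contradicts (a). Fix an integer $M$ with $(\epsilon/2)\ln M>k_q+1$. All estimates below, for $T\to\infty$, are uniform in the stage, in the recursion and in the curves outside the block.

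\emph{The benchmark.} Let $n_t$ be the index of the last curve of stage $t$, and let $j$ be the phase of $t$. Spread a weight $a\in[0,1]$ evenly on the far curves of stage $t$, and the weight $1-a$ evenly on the $m_t$ near curves. This gives
$$\sqrt t\,B\le a+\sqrt t/T,\qquad \sqrt t\,S\le t^{-1/2}+(1-a)/\sqrt{\rho_j}.$$
Minimizing over $a$, we obtain $\sqrt t\,\Lambda_{n_t}\le1/N^*(1,\sqrt{\rho_j})+o(1)$.

Suppose that a recursion has $N(B_{n_t},S_{n_t})\le C_0\Lambda_{n_t}$ at every stage. Put $b_t=\sqrt t\,B_{n_t}$ and $\sigma_t=\sqrt t\,S_{n_t}>0$. For large $T$, we then have in phase $j$
\begin{equation}\label{good}
N(b_t,\sigma_t)N^*(1,\sqrt{\rho_j})\le C .
\end{equation}

\emph{The lost information.} Define
$$\Delta_t=m_t-Z_{n_t}(\sqrt t),\qquad x_t=\Delta_t/t,\qquad \zeta_t=\big(Z_{n_t}(\sqrt t)/t\big)^{1/2}.$$
Then
\begin{equation}\label{zeta}
\zeta_t\sigma_t=(1-b_t)_+,\qquad 0\le\zeta_t^2-(\rho_j-x_t)\le1/t .
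\end{equation}
Only the near curves of the block contribute to $G_{n_t}(\sqrt t)$, each by at most $1$. So $\Delta_t\ge0$, by Lemma \ref{dual}. Apply \eqref{merge} with $s=\sqrt{t+1}$ to the curves of stage $t+1$. The far curves contribute nothing, and we get
\begin{equation}\label{loss}
\Delta_{t+1}-\Delta_t\ge Z_{n_t}(\sqrt t)-Z_{n_t}(\sqrt{t+1})\ge0 .
\end{equation}

\emph{Growth during one phase.} Let $t$ be in phase $j\le q$, and suppose that $x_t\ge k_{j-1}$. We claim that, for large $T$,
\begin{equation}\label{push}
x_{t+1}\ge\min\Big\{k_j,\ x_t+\frac{\epsilon}{2(t+1)}\Big\}.
\end{equation}
If $x_t>k_j+\epsilon$, then \eqref{loss} gives $x_{t+1}\ge x_tt/(t+1)\ge k_j$. If $x_t\le k_j+\epsilon$, then \eqref{zeta} gives $\zeta_t^2>\epsilon$, $b_t<1$ and $b_t+\zeta_t\sigma_t=1$. By \eqref{good} and \eqref{margin}, $b_t/(1-b_t)\ge(x_t+\epsilon)/\zeta_t^2$. Consequently
\begin{align*}
Z_{n_t}(\sqrt{t+1})&=t\zeta_t^2\Big(1-\frac{b_t}{1-b_t}\big(\sqrt{1+1/t}-1\big)\Big)_+^2\\
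&\le t\zeta_t^2\Big(1-\frac{x_t+\epsilon}{\zeta_t^2}\big(\sqrt{1+1/t}-1\big)\Big)_+^2
=Z_{n_t}(\sqrt t)-(x_t+\epsilon)+O(1/t).
\end{align*}
By \eqref{loss}, $\Delta_{t+1}\ge(t+1)x_t+\epsilon/2$. This proves \eqref{push}.

Over one phase, the sum of the terms $\epsilon/(2(t+1))$ is $(\epsilon/2)\ln M+o(1)>k_q$. Starting from $x_T\ge0=k_0$, induction with \eqref{push} gives $x_{M^jT}\ge k_j$ for $j=1,\ldots,q$.

\emph{The last stage.} At $t=M^qT$, we thus have $\zeta_t^2\le\rho_{q+1}-k_q+1/t$. By \eqref{zeta}, \eqref{holder} and \eqref{good},
$$1\le b_t+\zeta_t\sigma_t\le N(b_t,\sigma_t)N^*(1,\zeta_t)\le C\,\frac{N^*\big(1,\sqrt{\rho_{q+1}-k_q+1/t}\big)}{N^*(1,\sqrt{\rho_{q+1}})}.$$
By (b) and \eqref{ming}, the right-hand side is smaller than $1$ for large $T$. This contradiction proves the lemma. \hfill$\square$

\subsubsection{Verification of the example \eqref{explicit}}\label{check}
For $N=B+S$ we have $N^*(s,y)=\max(s,y)$. Take $k_1=0.45$ and $k_2=0.665$. If $\rho<1$, then $g_{k,\rho}$ is decreasing, and $f(k,\rho)=(k+\sqrt{\rho-k})/\rho$ is concave in $k$. At the endpoints of the first segment, $f$ exceeds $1.41$ and $1.34$. At those of the second, it exceeds $1.293$ and $1.291$. Finally, $\min g_{k_2,\rho_3}=\sqrt{1.665}>1.2903$. This is a $C$-chain for $C=1.2903$, and Lemma \ref{block} applies with $C_0=1.29$.

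\subsection{Proof of Theorem \ref{value}}
(i) If $\tilde N(B,S)=N(aB,bS)$, then $\Gamma_k(\tilde N)=\Gamma_{ka^2/b^2}(N)$. So it is enough to treat $N=B+S$. In that case
\begin{align*}
\Gamma_k(N)&=\max\Big\{\max_p\big(\sqrt{kp}+\sqrt{1-p}\big),\ \max_p\big(p+\sqrt{p(1-p)/k}\big)\Big\}\\
&=\max\Big\{\sqrt{1+k},\ \tfrac12\big(1+\sqrt{1+1/k}\big)\Big\}.
\end{align*}
The first term increases with $k$ and the second decreases. They take a common value $c$ when $k=c^2-1$ and $1/k=4c(c-1)$, that is, when $c=c_*$.

(ii) By \eqref{holder}, $\Gamma_k(N)\ge\max_p(p+\sqrt{1-p})=5/4$.

For the upper bound, we place $N$ between a linear and a Euclidean criterion. The function $N(\tau,1)$ is convex in $\tau$, and its square is concave in $\tau^2$. Hence $N$ is continuously differentiable in the open quadrant. Its partial derivatives $N_B$ and $N_S$ are positive there, because a concave function on $[0,\infty)$ that tends to infinity has a positive derivative. Let $\theta(\tau)=(N_B/N_S)(\tau,1)$. By {\bf H3}, $\theta(\tau)$ is nondecreasing. By {\bf H4}, $\theta(\tau)/\tau$ is nonincreasing.

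Put $\lambda=\sqrt{c_*^2-1}$. Replacing $N(B,S)$ by $N(aB,S)$ leaves $\Gamma(N)$ unchanged and turns $\theta(\tau)$ into $a\theta(a\tau)$. We may therefore assume that $\theta(2\lambda)=\lambda$. Then $\theta(\tau)$ lies between $\lambda$ and $\tau/2$ for every $\tau$.

Let $N^-$ and $N^+$ be the multiples of $\lambda B+S$ and of $(B^2/2+S^2)^{1/2}$ that agree with $N$ on the ray $R=\{B=2\lambda S\}$. Their functions $\theta$ are $\lambda$ and $\tau/2$. The derivative of $\ln N(\tau,1)$ is $\theta/(1+\tau\theta)$, which increases with $\theta$. So, as a ray moves away from $R$ on either side, $N/N^-$ is nondecreasing and $N/N^+$ is nonincreasing. Also,
$$\Gamma_1(N^-)=c_*,\qquad \Gamma_1(N^+)=\max_p\sqrt{(1-p/2)(1+2p)}=5/4<c_* .$$

It remains to show that $\Gamma_1(N)\le c_*$. This means that, for $u=(\sqrt p,\sqrt{1-p})$ and every $v=(v_1,v_2)\neq0$ in the quadrant,
\begin{equation}\label{uv}
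\frac{N(u)}{N(v)}\,(\sqrt p\,v_1+v_2)\le c_* .
\end{equation}
If the ray of $u$ lies between $R$ and that of $v$, then $N(u)/N(v)\le N^-(u)/N^-(v)$. If the ray of $v$ lies between $R$ and that of $u$, then $N(u)/N(v)\le N^+(u)/N^+(v)$. In both cases \eqref{uv} follows.

Otherwise $R$ separates $u$ and $v$, and the left-hand side of \eqref{uv} is at most
$$E=N^+(u)\,(\sqrt p\,v_1+v_2)/N^-(v).$$
This is a ratio of linear functions of $v$. It is therefore largest when $v$ is on $R$, or on the axis on the side of $R$ opposite to $u$. If $v\in R$, then $E\le\Gamma_1(N^+)$. For the axes, let $p_0$ be the value of $p$ for which $u\in R$. If $v=(0,1)$, then $p\ge p_0$ and $E$ is proportional to $\sqrt{1-p/2}$. If $v=(1,0)$, then $p\le p_0$ and $E$ is proportional to $\sqrt{p(1-p/2)}$. In both cases $E$ is largest at $p=p_0$. There $N^+(u)=N^-(u)$, so $E\le\Gamma_1(N^-)=c_*$. \hfill$\square$

\subsection{Proof of Corollary \ref{twosided}}
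Write $N_\alpha(B,S)=S\,c(B/S)$, where $\Pb(|t+\xi|\le c(t))=1-\alpha$. Then
\begin{equation}\label{cv}
c(0)=z_{1-\alpha/2},\qquad t+z_{1-\alpha}\le c(t)\le t+z_{1-\alpha/2}.
\end{equation}
Implicit differentiation gives $c'(t)=\tanh u$, with $u=tc(t)$. So $c$ is increasing and convex, and $c-tc'\ge c-t\ge z_{1-\alpha}>0$. This proves {\bf H3}.

For {\bf H4}, we must show that $cc'/t$ is nonincreasing. Put $\eta=tc'/c=u\tanh(u)/c^2$ and $\omega=2u/\sinh(2u)$. Then
$$t\,\frac{d}{dt}\ln\frac{cc'}{t}=\eta+\omega(1+\eta)-1=2\omega\eta-(1-\eta)(1-\omega).$$
This is nonpositive if and only if
$$c\,(c-tc')\ge\frac{4u^2\tanh u}{\sinh(2u)-2u}.$$
The right-hand side is at most $3$, since $\tanh u\le u$ and $\sinh(2u)-2u\ge4u^3/3$. The left-hand side is at least $z_{1-\alpha/2}z_{1-\alpha}>1.95\times1.64>3$. Hence {\bf H4} holds, and Theorems \ref{upper}--\ref{value} apply.

Finally, let $N=B+z_{1-\alpha}S$ and $\mu=z_{1-\alpha/2}/z_{1-\alpha}$. By \eqref{cv}, $N\le N_\alpha\le\mu N$, so that $N_\alpha^*\ge N^*/\mu$. Therefore $\Gamma(N_\alpha)\ge c_*/\mu$, and $\mu\to1$ as $\alpha\to0$. \hfill$\square$

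\subsection{Proof of Corollary \ref{onesided}}
Let $N=2B+zS$, so that $N^*(s,y)=\max(s/2,y/z)$. For any linear estimator $\hat r$, the bound $\hat r-B-zS$ is valid and has excess at most $N(B,S)$. In particular $e_n\le\Lambda_n$.

We use the two-point argument of \citet{D94} and \citet{AK18}. Let a valid $\hat c$ be a function of a Gaussian vector with identity covariance. Suppose that the means of this vector under $r_0$ and $r_1$, both satisfying {\bf H1}, are at distance less than $z$. The event $\{\hat c>r_1(\chi)\}$ has probability at most $\alpha$ under $r_1$. By the Neyman--Pearson lemma, it has probability less than $1/2$ under $r_0$. Hence
\begin{equation}\label{NP}
e(\hat c)\ge r_0(\chi)-r_1(\chi).
\end{equation}

(i) Take $s>2N^*(s_n,\sqrt{J_n})=\max(s_n,2\sqrt{J_n}/z)$, and let
$$r_0(x)=-r_1(x)=(1/s-L\|x-\chi\|)_+ .$$
The two means of $(Y_1,\ldots,Y_n)$ are at distance $2\sqrt{G_n(s)}/s$. By Lemma \ref{greedy}, this is at most $2\sqrt{J_n}/s<z$. So \eqref{NP} gives $e_n\ge2/s$, and hence $e_n\ge1/N^*(s_n,\sqrt{J_n})$. The assertion follows from \eqref{cert} and Theorem \ref{value}(i).

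(ii) Let $0<z'<z$. The curves are distinct, so we can choose $r_0$ and $r_1$ under which $\hat r_n$ has bias $-B_n$ and $B_n$ respectively. By adding a constant to $r_0$, we arrange that $r_0(\chi)-r_1(\chi)=2B_n+z'S_n$. The two means of $\hat r_n/S_n$ then differ by $z'$. Applying \eqref{NP} and letting $z'\to z$, we get $e(\hat c_n)\ge N(B_n,S_n)$. Since $e_n\le\Lambda_n$, Theorems \ref{lower} and \ref{value}(i) complete the proof. \hfill$\square$

\end{document}
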